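# Matching the Optimal Deliberation Policy in Polynomial Time with a Doubly Logarithmic Speed-Up

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that must choose one of several actions by a deadline has to decide which of them to evaluate, and how far. Conitzer and Sandholm formalized this metareasoning problem and showed it to be $\mathcal{NP}$-hard. We show that a slightly faster agent loses nothing to this hardness. For independent, explicitly given evaluation trees with arbitrary depths, costs and values, we give a deterministic polynomial-time policy whose expected utility is *at least* that of the optimal policy with budget $N$. The policy never spends more than $O(N\log\log n)$, where $n$ is the length of the input in bits. We also give an interruptible policy that has this guarantee for all deadlines at once. As in the original model, only evaluation steps are charged to the budget. Whether a constant speed-up suffices remains open.

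## 1 Introduction

Decision theory prescribes how an agent with limited time should select its computations [10, 14]. Conitzer and Sandholm [1] showed that following this prescription can itself be intractable. In their ACTION-EVALUATION problem, an agent divides a budget of effort adaptively among independent actions, and then takes the action that looks best. They proved the problem $\mathcal{NP}$-hard, and asked for fast metareasoning algorithms that are approximately optimal.

Most later work keeps the budget and gives up utility. Under the name *budgeted learning* [12], the problem has constant-factor approximations when values are nonnegative [7, 8, 9]. There are approximation schemes when one unit-cost probe reveals each value [4, 16]. Such guarantees depend on where the zero of utility lies. If a large constant is added to all values, an agent that does not deliberate at all satisfies them.

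We keep the utility and ask how much faster the agent must be. This comparison underlies asymptotic bounded optimality [13] and speed augmentation in scheduling [11]. We show that a factor of $O(\log\log n)$ suffices, where $n$ is the input length. Because no utility is lost, the result holds equally for the gain over not deliberating and for the regret relative to full information, even when these are exponentially small.

The closest earlier result that we know is by Wang, Gupta and Williams [17], following Goel, Guha and Munagala [6]. They minimize the least observed value among independent variables in $\{0,\dots,m\}$, each revealed by one probe. They lose a factor of 4 in the objective and enlarge the budget by a factor of $O(\log\log m)$, which is logarithmic in the number of bits. Our guarantee is exact, it allows multistep evaluations that can be suspended and resumed, and its speed-up is doubly logarithmic in the number of bits.

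We take from [17] the idea of a binary search over threshold problems. Our subroutines adapt the index rules of Gittins [5] and Weitzman [19] (see also [3, 18]) and their exponential-cost analogues [2].

Section 2 states the results, and Section 3 develops two elementary ways of spending effort. Section 4 brings the agent within a polynomial factor of a benchmark. Section 5 closes the remaining gap.

## 2 Evaluating actions with a faster agent

### 2.1 Motivating example

An engineer has a default design of value 0 and $l$ candidate designs. Screening candidate $i$ takes one unit of time. It shows the candidate to be promising with probability $\epsilon^i$, and otherwise shows that its value is 0. Verifying a promising candidate takes $l$ units. Its value is then $i$ with probability $1-\delta$, and $-l/\delta$ otherwise. Thus no candidate is worth adopting unverified.

With $2l$ units, the engineer can screen everything and verify the best promising candidate. This loses at most $\delta l$ relative to full information.

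Now consider the rule that maximizes expected gain per unit of time. For small $\epsilon$, it screens in the order $1,2,\dots$ and verifies each promising candidate immediately. Given fewer than $l^2$ units, it misses the best design when all candidates are promising. For small enough $\delta$, this rare event makes it worse than the first plan. So this natural rule needs a speed-up of $l/2$. To match the optimum, a policy must also meet its deadline well in very unlikely events.

### 2.2 Definitions and results

**Definition 1 (after [1])** *An* action evaluation tree *is a finite rooted tree. Each inner node $w$ has a cost $c_w\ge0$ and a probability distribution $p_{ww'}$ on its children. Each leaf has a value, and the value of an inner node is the expected value of the leaf reached from it.*

*An instance consists of $l$ such trees, with rational data and independent transitions, and an integer budget $N\ge1$. A* policy *repeatedly selects a tree, pays the cost of its current node, and observes the move to a child. When it stops, its utility is the largest value of a current node.* $\mathrm{OPT}(N)$ *is the largest expected utility of a policy that never spends more than $N$.*

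Numbers are written in binary, and $n\ge16$ bounds the length of the instance. A policy is *polynomial-time* if it computes each step from the instance and its observations in time $n^{O(1)}$. All implicit constants in this paper are absolute.

**Theorem 1** *There is a deterministic polynomial-time policy that spends $O(N\log\log n)$ on every run and has expected utility at least* $\mathrm{OPT}(N)$.

**Theorem 2** *There are a constant $C$ and a deterministic polynomial-time policy, given only the trees, with the following property. For every integer $N\ge1$, if the policy is interrupted just before its spending would exceed $CN\log\log n$, then its expected utility is at least* $\mathrm{OPT}(N)$. *Here $n$ is the length of the trees alone.*

Theorem 2 also covers a random deadline that is independent of the evaluations. The speed-up does not depend on the distribution of the deadline, and the competitor may know the deadline in advance.

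### 2.3 A normal form

Discard branches of probability 0, and let $M$ be the number of nodes. Replace each cost $c$ by $\lfloor cM/N\rfloor+1$. A policy takes at most $M$ steps, so a policy that had budget $N$ now costs at most $2M$. Next, turn a node into a leaf, keeping its value, if stepping from it would raise the cost spent on its tree above $2M$. Put
$$B=4M,\qquad b=5B.$$
From now on we use the new costs and trees. Costs are positive integers, and every root-to-leaf path costs at most $B$. A new cost of $T$ corresponds to an original cost of at most $4TN/B$. All bounds on the cost of a policy refer to every run.

A *threshold* is a value of some leaf. A *state* $x$ lists the current node $x_i$ of each tree. A tree is *finished* if it is at a leaf. Let $y(x)$ be the largest value of a finished tree, or the smallest threshold if no tree is finished. The utility at $x$ is at least $y(x)$.

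Let $\pi_0$ follow an optimal deterministic policy and then finish the tree that this policy would choose. Then $\pi_0$ costs at most $B$ and ends with $\mathbb E\,y\ge\mathrm{OPT}(N)$. It suffices to achieve the same inequality in polynomial time at cost $O(B\log\log n)$.

We imagine that a root-to-leaf path is drawn in advance for each tree. Let $X_i$ be the value at the end of path $i$, and let $X^*=\max_iX_i$. All policies are deterministic. We use two facts throughout.

- **Conditioning.** A policy reaches one of its possible states $x$ exactly when the drawn paths pass through $x$. Given this event, the continuations of the paths are independent and have their original laws.
- **Replay.** A policy can be run after other exploration by reusing the outcomes already seen. This does not increase its cost. If two policies separately reach $x$ and $x'$, then together they reach $x\vee x'$, the state with the deeper node in each tree.

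## 3 Two elementary ways to spend effort

### 3.1 Maximizing gain per unit of cost

For a threshold $t$ and a price $\lambda\ge0$, let $v_{t,\lambda}=(u-t)^+$ at a leaf of value $u$. At an inner node, let
$$v_{t,\lambda}(w)=\max\Big\{0,\ \sum_{w'}p_{ww'}v_{t,\lambda}(w')-\lambda c_w\Big\}.$$
This is nonincreasing in $t$ and $\lambda$. A step from $w$ raises it by at most $\lambda c_w$ in expectation. Hence any policy of cost at most $T$ from $x$ satisfies
$$\mathbb E\sum_{i\text{ newly finished}}(X_i-t)^+\ \le\ \lambda T+\sum_{i\text{ unfinished at }x}v_{t,\lambda}(x_i).\tag{1}$$

**Definition 2** *The* rate *$g(x)$ is the least $\lambda\ge0$ such that $v_{y(x),\lambda}(x_i)=0$ for all unfinished trees $i$.*

The rate is the largest Gittins index at $x$, and it can be computed by linear programming. By (1), if a policy of cost at most $T$ leads from $x$ to $x'$, then
$$\mathbb E[y(x')-y(x)]\le T\,g(x).\tag{2}$$

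The policy GREEDY$(T)$ repeats the following until it has spent at least $T$ or the rate is 0. With $y$ and $g$ at their current values, pick a tree that determines the rate. Take one step in it, and continue while its node is an inner node with $v_{y,g}>0$.

**Lemma 1** *GREEDY$(T)$ costs at most $T+B$. If it leads from $x$ to $x'$, then $T\,\mathbb E g(x')\le\mathbb E[y(x')-y(x)]$.*

**Proof**: Each iteration costs at most $B$. At the chosen node $w$, continuity in the price gives $\sum p_{ww'}v_{y,g}(w')=gc_w$. So the expected increase of $y$ in an iteration equals $g$ times its expected cost.

After the iteration, $v_{y,g}$ vanishes on all unfinished trees and $y$ has not decreased. Thus the rate never increases. Summing over iterations proves the claim, since either the total cost is at least $T$ or the final rate is 0. ∎

Our benchmark $\pi$ is $\pi_0$ followed by GREEDY$(B)$. It is used only in the analysis. It costs at most $3B$. Let $x_\pi$ be its final state, and put
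$$\mu=\mathbb E g(x_\pi),\qquad R=\mathbb E[X^*-y(x_\pi)].$$
Finishing all trees costs at most $lB$. So Lemma 1 and (2) give
$$\mathbb E\,y(x_\pi)\ge\mathrm{OPT}(N)+B\mu,\qquad R\le lB\mu.\tag{3}$$

We may therefore fall short of $\pi$ by $B\mu$. We will reach expected rate at most $n^{O(1)}\mu$, then at most $(\log n)^{O(1)}\mu$, and finally make the shortfall at most $B\mu$.

### 3.2 Exceeding a threshold

Let $\beta_k=(1+1/b)^{2^k}$, so that $\beta_{k+1}=\beta_k^2$ and $\beta_0^b<3$. Let $K\ge 0$ be least such that $\beta_K$ times the product of all edge probabilities exceeds 1. Then $K=O(\log n)$.

For a level $k\in\{0,\dots,K\}$ and a threshold $t$, let $h_{k,t}$ be 0 at leaves of value above $t$, and 1 at other leaves. At an inner node, let
$$h_{k,t}(w)=\min\Big\{1,\ \beta_k^{c_w}\sum_{w'}p_{ww'}h_{k,t}(w')\Big\}.$$
These numbers are nondecreasing in $t$ and computable in polynomial time.

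**Definition 3** *An inner node is $(k,t)$-*active *if $h_{k,t}<1$ there. A $(k,t)$-*excursion *steps in one tree for as long as its node is $(k,t)$-active. It* fails *unless it ends at a leaf of value above $t$.*

By induction on the tree, an excursion from $w$, possibly empty, satisfies
$$\mathbb E\big[\beta_k^{\text{cost}}\,\mathbf 1\{\text{it fails}\}\big]=h_{k,t}(w)\le1.\tag{4}$$
In particular, a nonempty excursion at level $K$ never fails.

For a set $A$ of trees and a state $x$ with $y(x)\le t$, let $f_A(x,t)$ be the least probability of finding no value above $t$, over policies of cost at most $b$ that use only $A$. Thus $f_\emptyset=1$. The next lemma says that inactive trees give limited help.

**Lemma 2** *Suppose that $y(x)\le t$ and that no tree outside $A$ is $(k,t)$-active at $x$. Then every policy of cost at most $b$ from $x$ finds no value above $t$ with probability at least $\beta_k^{-b}f_A(x,t)$.*

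**Proof**: During the run, let $f$ be the least failure probability using only $A$, from the current state, with budget $b$ minus the cost spent so far in $A$. Consider
$$f\cdot\beta_k^{\text{cost spent outside }A}\cdot\prod_{i\notin A}h_{k,t}(\text{current node of }i).$$
This is a submartingale, by the optimality of $f$ for steps in $A$ and by the definition of $h$ for other steps. It starts at $f_A(x,t)$. At the end it is 0 if a value above $t$ was found, and at most $\beta_k^b$ otherwise. ∎

Long sequences of failed excursions are unlikely. We need this to remain true after conditioning on anything that a cheap policy can observe.

**Definition 4** *A nonnegative random variable is $c$-*local *at $x$ if it is determined by the final state of some policy of cost at most $c$ from $x$.*

**Lemma 3** *Let $\phi$ be $c$-local at $x$. Let another policy start at $x$ and, after arbitrary steps, perform an adaptively chosen sequence of excursions at levels at least $k$. Let $\tau$ be their total cost. Then, given $x$,*
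$$\mathbb E\big[\phi\,\beta_k^\tau\,\mathbf 1\{\text{all these excursions fail}\}\big]\le\beta_k^c\,\mathbb E\phi.$$

**Proof**: Condition on the final state $x'$ of the policy that determines $\phi$. Call the steps between $x$ and $x'$ *old*, and all later steps *new*. The old steps cost at most $c$ in total.

An excursion either takes only old steps, or continues as a fresh excursion from a node at or below $x'$. By (4), each excursion's factor $\beta_k^{\text{new cost}}\mathbf 1\{\text{it fails}\}$ has conditional expectation at most 1. So the product of these factors has expectation at most 1. The total new cost is at least $\tau-c$. Multiply by $\phi$ and average over $x'$. ∎

The policy CHASE$(A,t)$ goes through the levels $k=K,K-1,\dots,0$. At each level it performs a $(k,t)$-excursion in each tree of $A$, in index order. It stops when it finds a value above $t$. It also stops after any excursion that brings its total cost above $3b$.

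**Lemma 4** *CHASE$(A,t)$ costs at most $4b$. From a state $x$ with $y(x)\le t$, it finds no value above $t$ with probability at most $(K+3)f_A(x,t)$.*

**Proof**: The cost is at most $3b+B$. Ignore the trees outside $A$. Let $\phi$ indicate failure of a policy that attains $f_A(x,t)$. It is $b$-local.

Fix $k<K$. Let $E$ be the event that the chase begins level $k$, and let $\tau$ be its cost up to that point. No tree is then $(k+1,t)$-active. By Lemma 2 with the empty set, the conditional expectation of $\phi$ there is at least $\beta_k^{-2b}$. By Lemma 3 with a constant variable, the conditional probability of stopping unsuccessfully on cost during level $k$ is at most $\beta_k^{\tau-3b}$. So the probability of such a stop is at most
$$\mathbb E[\mathbf 1_E\,\beta_k^{\tau-3b}]\le\beta_k^{-b}\,\mathbb E[\phi\,\mathbf 1_E\,\beta_k^\tau]\le\mathbb E\phi,$$
where the last step is Lemma 3 again.

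No such stop occurs at level $K$. Finally, if the chase completes level 0 without success, then Lemma 2 shows that $\phi$ has conditional expectation at least $\beta_0^{-b}>1/3$. This event therefore has probability at most $3\,\mathbb E\phi$. ∎

## 4 Getting within a polynomial factor

In this section we bring the regret $\mathbb E[X^*-y]$ within a polynomial factor of $R$. We use two binary searches, each over $O(\log n)$ levels. The first finds a state in which improvements are not too easy to obtain. The second reduces the regret from such a state, and we describe it first.

### 4.1 Definitions

**Definition 5** *A state $z$ is $k$-*quiet *if none of its nodes is $(k,y(z))$-active.*

Fix a $k$-quiet state $z$. Until the end of Lemma 6, all probabilities are conditional on $z$, and $t$ ranges over thresholds that are at least $y(z)$. Put $R(z)=\mathbb E[X^*-y(x_\pi)\mid z]$.

Let $e_t(w)$ be the expectation of $(X_i-t)^+$ from node $w$ of tree $i$. The *$(t,\lambda)$-scan* of tree $i$ starts at $z_i$ and steps while its node is an inner node with $e_t>\lambda$. Lowering $t$ can only extend a scan. Define
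$$Z_i(t,\lambda)=(X_i-t)^+\,\mathbf 1\{\text{the scan ends at an inner node}\}.$$
This variable depends only on tree $i$, is $B$-local, and has expectation at most $\lambda$.

For an interval $I$ of tree indices, let $F(I,t,\lambda)$ be the event that both of the following hold:

- the $(t,\lambda)$-scans of the trees in $I$ have total cost in $(b,b+B]$;
- neither these scans, nor CHASE$(I,t)$ started where they end, finds a value above $t$.

This event depends only on the trees in $I$. To decide it, we scan one tree at a time, abandon if the cost exceeds $b+B$, and otherwise chase. This costs at most $(b+2B)+(3b+B)\le5b$, so its indicator is $5b$-local. Finally, put
$$r=\sup_{\lambda>0}\ \max_{I,t}\ \lambda\Pr[F(I,t,\lambda)].$$

### 4.2 Results

**Lemma 5** *The number $r$ is computable in polynomial time, and $r\le(K+3)\beta_k^bR(z)$.*

**Proof**: The scans change only when $\lambda$ crosses one of the polynomially many numbers $e_t(w)$, and they are empty for large $\lambda$. So it suffices to compute $\Pr[F(I,t,\lambda)]$ for given arguments.

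The chase follows a fixed list of excursions. Split the event according to the position $q$ in this list at which the chase ends. For fixed $q$, the path of each tree determines its scan cost, the cost of its excursions before $q$, its cost at $q$, and whether it has produced a value above $t$ by then. These data are independent across trees, and the three costs are integers between 0 and $B$. The event requires that no tree succeed and constrains the three total costs. Its probability is therefore computable by convolution.

For the inequality, fix $I,t,\lambda$. Let $G$ be the event that the scans of $I$ cost more than $b$ and $y(z\vee x_\pi)\le t$. Since $\pi$ costs at most $b$, on $G$ the state $z\vee x_\pi$ leaves one of these scans incomplete. This state then has $y\le t$ and contains a node with $e_t>\lambda$. At any such state, the conditional expectation of $X^*-y$ exceeds $\lambda$. Hence $R(z)\ge\lambda\Pr[G]$.

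Now condition on the state $z'$ after the scans of $I$. Suppose that their cost is in $(b,b+B]$ and that they found no value above $t$. No tree outside $I$ is $(k,t)$-active, because $z$ is $k$-quiet and $t\ge y(z)$. By Lemma 2, $G$ has conditional probability at least $\beta_k^{-b}f_I(z',t)$. By Lemma 4, $F(I,t,\lambda)$ has conditional probability at most $(K+3)f_I(z',t)$. Thus $\Pr[F(I,t,\lambda)]\le(K+3)\beta_k^b\Pr[G]$. ∎

**Lemma 6** *There is a polynomial-time policy from $z$, of cost $O(B\log\log n)$, that ends with $X^*-y\le W_z$. Here $W_z$ is a sum of variables that are each $11b$-local at $z$, and*
$$\mathbb E[W_z\mid z]\le n^{O(1)}\beta_k^bR(z).$$

**Proof**: We first define a policy TEST$(\lambda)$ from $z$. It performs the $(t,\lambda)$-scans of all trees, for $t$ decreasing from the largest threshold to $y(z)$, as long as their total cost is at most $3(b+B)$. If it completes them all, it *passes*.

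Otherwise, let $t$ be the first threshold whose scans cost more. This is not the largest threshold, whose scans are empty. Go through the trees in index order, and close an interval whenever its scan cost first exceeds $b$. Since each scan costs at most $B$, we obtain three disjoint intervals with costs in $(b,b+B]$. For each of them, perform its scans and then its chase. The test passes if this finds a value above $t$.

A test costs $O(B)$ and has two properties.

(a) If it passes, then for some threshold $t^*$ all $(t^*,\lambda)$-scans are complete and $y\ge t^*$. Hence $X^*-y\le\sum_iZ_i(t^*,\lambda)$.

(b) If it does not pass, then $F(I,t,\lambda)$ holds for some $t$ and three disjoint intervals $I$.

If $r=0$, run TEST$(0)$. Its scans agree with those for all sufficiently small $\lambda>0$, so it passes surely. Since $Z_i(t,0)=0$, we can take $W_z=0$.

If $r>0$, put $\lambda_j=r\,2^{2^j}$. Let $J\ge0$ be least such that $\lambda_J$ is at least the difference between the extreme thresholds. Then TEST$(\lambda_J)$ always passes. Also $J=O(\log n)$, because $r$ has polynomially many bits.

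Perform a binary search on $\{0,\dots,J\}$, replaying every test from $z$. After $O(\log\log n)$ tests we have a $j$ such that TEST$(\lambda_j)$ has passed, and either $j=0$ or TEST$(\lambda_{j-1})$ has not passed. This does not require the outcomes to be monotone in $j$.

Any given tree lies outside two of the three intervals in (b). Therefore $X^*-y$ is at most
$$W_z=\sum_{i,t}Z_i(t,\lambda_0)+\sum_{j=1}^J\ \sum_{i,t,t',I,I'}Z_i(t,\lambda_j)\,\mathbf 1_{F(I,t',\lambda_{j-1})}\,\mathbf 1_{F(I',t',\lambda_{j-1})},$$
where $I$ and $I'$ are disjoint and do not contain $i$. Each term is $11b$-local.

A term of the first sum has expectation at most $2r$. In the second sum the three factors are independent, so a term has expectation at most
$$\lambda_j\,(r/\lambda_{j-1})^2=r.$$
There are polynomially many terms, and Lemma 5 completes the proof. ∎

The factor $\beta_k^b$ can be exponentially large. We now find a quiet state in such a way that large $k$ is correspondingly unlikely.

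**Lemma 7** *There is a polynomial-time policy from the roots, of cost $O(B\log\log n)$, whose final state $x$ satisfies $\mathbb Eg(x)\le n^{O(1)}\mu$.*

**Proof**: The policy SWEEP$(k)$ repeats the following while the current state is not $k$-quiet. Choose the largest threshold $t$ for which some current node is $(k,t)$-active, and perform a $(k,t)$-excursion from that node. If the excursion fails and the sweep has spent more than $13b$, then the sweep *times out*.

A successful excursion makes $y>t$, so by the choice of $t$ it produces a $k$-quiet state. Hence a sweep that times out consists entirely of failed excursions. Every sweep costs $O(B)$, and SWEEP$(K)$ never times out.

Let $\phi$ be $11b$-local at a state that precedes SWEEP$(k-1)$. Given that state, Lemma 3 yields
$$\mathbb E\big[\phi\,\mathbf 1\{\text{SWEEP}(k-1)\text{ times out}\}\big]\le\beta_{k-1}^{11b-13b}\,\mathbb E\phi=\beta_k^{-b}\,\mathbb E\phi.\tag{5}$$

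Run SWEEP$(K)$, and then perform a binary search on the levels. Each sweep starts from the actual current state, and each level is used at most once. After $O(\log\log n)$ sweeps we have a level $k$ such that SWEEP$(k)$ ended in a $k$-quiet state $z_k$, and either $k=0$ or SWEEP$(k-1)$ timed out. Replay the policy of Lemma 6 from $z_k$.

Let $P=n^{O(1)}$ be the factor in Lemma 6. We bound the contribution of each $k$ to $\mathbb E[X^*-y]$ in three cases.

- *$k=0$.* The contribution is at most $P\beta_0^bR\le3PR$.

- *SWEEP$(k-1)$ timed out before SWEEP$(k)$.* This event is determined at $z_k$. By Lemma 6, the contribution is at most
$$P\beta_k^b\,\mathbb E\big[(X^*-y(x_\pi))\,\mathbf 1\{\text{SWEEP}(k-1)\text{ times out}\}\big].$$
We have $X^*-y(x_\pi)\le\sum_i(X_i-y(x_\pi))^+$. Each summand is $4B$-local at the roots and has expectation at most $R$. By (5), the contribution is at most $PlR$.

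- *SWEEP$(k-1)$ timed out after SWEEP$(k)$.* Condition on $z_k$, and apply (5) to each term of $W_{z_k}$. The conditional contribution is at most $PR(z_k)$. The contribution is therefore at most $PR$.

Summing over $k$ and using (3), we get $\mathbb E[X^*-y]\le n^{O(1)}B\mu$. Now run GREEDY$(B)$. It can gain at most $X^*-y$, so Lemma 1 gives the claim. ∎

## 5 Closing the gap

### 5.1 Definitions

We now define a policy of cost $O(B)$ that reduces the ratio $\mathbb Eg/\mu$ to roughly its two-thirds power.

**Definition 6 (ROUND)** *Given a state $x$ with $g=g(x)>0$ and a price $\lambda>0$, perform the following steps. Let $x^j$ be the state after step $j$.*

1. *For thresholds $t$ decreasing from the largest to $y(x)$, go through the trees. Advance each tree while its node is an inner node with $v_{t,\lambda}>0$. Break off after the first tree that brings the total cost above $b$. If this happens at threshold $t$, let $t^*$ be the next larger threshold. If it never happens, let $t^*=y(x)$.*
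2. *If $y(x^1)<t^*$, run CHASE on all trees with the threshold $t$ at which step 1 broke off. The round* fails *if $y(x^2)<t^*$.*
3. *Among the trees that were unfinished at $x$, select one whose current node has the largest $v_{y(x),g}$. Finish it, if it is not yet finished.*
4. *Run GREEDY$(B)$.*

No step is taken at the largest threshold, so $t^*$ exists. The round costs at most $(b+B)+4b+B+2B\le6b$. Step 3 keeps the remaining gain from being concentrated on the rare event that the round fails.

For the analysis, let $\pi_x$ be the policy from $x$ that replays $\pi$ and then runs GREEDY$(B)$ from $x\vee x_\pi$. It costs at most $b$. Let $m(x)$ be the expected rate at its final state, given $x$.

### 5.2 Results

**Lemma 8** *Given $x$, a round satisfies*
$$\mathbb E\,g(x^4)\le30\lambda+32\,g\sqrt{(K+3)\,m(x)/\lambda}.$$

**Proof**: We first bound the probability $q$ that the round fails. Suppose that step 1 breaks off at $t$ with $y(x^1)\le t$. It has paid more than $b$ for steps from nodes with $v_{t,\lambda}>0$. So $\pi_x$ must leave some tree at one of these nodes. If $\pi_x$ also finds no value above $t$, then its final rate exceeds $\lambda$.

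Given $x^1$, the policy $\pi_x$ can be replayed at cost at most $b$. By Lemma 4, the chase is at most $K+3$ times as likely as $\pi_x$ to find no value above $t$. Markov's inequality now gives
$$q\le(K+3)\,m(x)/\lambda.\tag{6}$$

Let $\Delta=y(x^4)-y(x^3)$. By Lemma 1, $B\,\mathbb Eg(x^4)\le\mathbb E\Delta$. We bound $\Delta$ separately on success and on failure.

At $x^1$, every unfinished tree has $v_{t^*,\lambda}=0$. If the round does not fail, then $\Delta$ is at most the sum of $(X_i-t^*)^+$ over the trees finished after $x^1$. Applying (1) at $x^1$ gives
$$\mathbb E[\Delta\,\mathbf 1\{\text{no failure}\}]\le6b\lambda.\tag{7}$$

For the failure event, consider the trees that were unfinished at $x$. Let $v_i$ be the current value of $v_{y(x),g}$ in tree $i$, and let $S=\sum_iv_i$. Initially all $v_i$ are 0. During steps 1 and 2, let $\rho\ge0$ be $6b$ minus the cost spent in the round. We claim that
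$$\Phi=(S+g\rho)^2-\sum_iv_i^2$$
is a supermartingale.

Consider a step of cost $c$ in tree $i$, and put $a=S-v_i+g\rho\ge gc$. Then $\Phi=a^2+2av_i-\sum_{j\ne i}v_j^2$. The step replaces $a$ by $a-gc$, and it raises $v_i$ by at most $gc$ in expectation. The claim follows from
$$(a-gc)^2+2(a-gc)(v_i+gc)\le a^2+2av_i.$$

At $x^2$, put $U=S-\max_iv_i$. Then $U^2\le SU\le S^2-\sum_iv_i^2\le\Phi$, so $\mathbb EU^2\le(6bg)^2$.

After step 3, the $v_i$ of the unfinished trees sum to at most $U$. By (1), $\mathbb E[\Delta\mid x^3]\le2Bg+U$. The Cauchy–Schwarz inequality gives
$$\mathbb E[\Delta\,\mathbf 1\{\text{failure}\}]\le(2B+6b)\,g\sqrt q.\tag{8}$$
Add (7) and (8), divide by $B$, and use (6). ∎

**Lemma 9** *If a policy of cost at most $T$ leads from the roots to $x$, then $\mathbb E\,m(x)\le(T/B+2)\mu$.*

**Proof**: Let $x'$ be the final state of $\pi_x$. By Lemma 1,
$$B\,\mathbb Em(x)\le\mathbb E[y(x')-y(x\vee x_\pi)]\le\mathbb E[y(x')-y(x_\pi)].$$
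From $x_\pi$, we reach $x'$ by replaying the given policy and then running GREEDY$(B)$. This costs at most $T+2B$. By (2), the right side is at most $(T+2B)\mu$. ∎

We can now prove the main result.

**Proof of Theorem 1**: Run the policy of Lemma 7. For an integer $s=O(\log n)$ that depends only on $n$, we then have
$$\mathbb Eg(x)\le2^{3s}\mu.\tag{9}$$

Suppose that (9) holds and that the cost so far is at most $T$. Perform a round with $\lambda=2^{-s}g(x)$, or do nothing if $g(x)=0$. By Lemma 8, the new expected rate is at most
$$30\cdot2^{-s}\,\mathbb Eg(x)+32\cdot2^{s/2}\sqrt{K+3}\ \mathbb E\sqrt{g(x)m(x)}.$$
By the Cauchy–Schwarz inequality and Lemma 9, this is at most $L\,2^{2s}\mu$, where
$$L=\Big\lceil30+32\sqrt{(K+3)(T/B+2)}\,\Big\rceil.$$

If $2^{s/4}\ge L$, then (9) now holds with $\lceil3s/4\rceil$ in place of $s$. Perform rounds in this way for as long as $2^{s/4}\ge L$. Since $L\ge30$, each round multiplies $s$ by at most $0.8$. So there are $O(\log\log n)$ rounds, whatever the value of $L$. We may therefore fix one bound $T=O(B\log\log n)$ in advance, which makes $L=O(\log n)$. At the end, $\mathbb Eg\le L^{12}\mu$.

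Finally, run GREEDY$(3B)$ repeatedly. Let $x(j)$ be the state after $j$ runs, and put
$$d_j=\mathbb E\,y(x_\pi)-\mathbb E\,y(x(j)).$$
Replaying $\pi$ from $x(j)$ costs at most $3B$, so (2) gives $d_j\le3B\,\mathbb Eg(x(j))$. Together with Lemma 1, this yields
$$d_j-d_{j+1}\ge3B\,\mathbb Eg(x(j+1))\ge d_{j+1}.$$
Hence $d_j\le2^{-j}\cdot3BL^{12}\mu$. After $\lceil\log_2(3L^{12})\rceil=O(\log\log n)$ runs we have $d_j\le B\mu$. By (3),
$$\mathbb E\,y(x(j))\ge\mathrm{OPT}(N).$$

The total cost is $O(B\log\log n)$, which is $O(N\log\log n)$ in the original units. The policy never needs to know $\pi$, $\mu$, $R$ or $m$. It computes only the recursions for $v$, $h$ and $e$, the rate $g$, and the number $r$ of Lemma 5. All of these have polynomially many bits, so it runs in polynomial time.[^1] ∎

[^1]: The proof also applies to acyclic Markov chains in place of trees. Record the rounded cost spent so far in each node, let a state record the paths taken, and compute the per-chain distributions in Lemma 5 by dynamic programming. In particular, Theorem 1 covers Bayesian selection among Bernoulli arms with independent rational Beta priors, in time polynomial in the description of the priors and the number of samples.

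**Proof of Theorem 2**: We use the doubling construction of Russell and Zilberstein [15]. Replay the policy of Theorem 1 for the budgets $1,2,4,\dots$, ending with the first budget that covers the cost of all nodes. There are polynomially many runs, each on an instance of length $n^{O(1)}$.

Given $N$, consider the first run with budget at least $N$, or the last run if there is none. It is complete after total spending $O(N\log\log n)$, and on its own it has expected utility at least $\mathrm{OPT}(N)$. The current values of the actions are martingales, so their maximum is a submartingale. Hence the other steps taken before the interruption cannot lower the expected utility. ∎

## 6 Conclusion and future research

For independent evaluation trees and a deadline, polynomial-time metareasoning does at least as well as optimal metareasoning once evaluation is faster by a factor of $O(\log\log n)$. The deadline need not be known. We have not tried to optimize the constants, which are large.

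Three questions remain.

1. Does a constant speed-up suffice? The hardness result of [1] concerns agents of equal speed, and we know of no superconstant lower bound.
2. Does a comparable bound hold when deliberation is costly and the agent chooses when to stop?
3. How far does the result extend when the agent can also choose *how* to evaluate an action? Replay uses the fact that each action has a single evaluation process, and Lemma 6 uses independence between actions.
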